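# A short proof of the wavelet risk bounds for density derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Wang bounded the $L_p$ risk ($p<\infty$) of a linear and a nonlinear wavelet estimator of a density derivative $f^{(m)}$, and gave two minimax lower bounds. We prove these four bounds directly, for the same estimators. The densities are supported in a fixed interval, and $f^{(m)}$ lies in a ball of $B^s_{r,q}(\mathbb R)$ with $s>1/r$, or of $W^s_r(\mathbb R)$ with an integer $s\ge1$. For the lower bounds, the interior of the ball must contain the $m$-th derivative of one such density. Both upper bounds come from one exponential moment, and both lower bounds from one use of the Cauchy–Schwarz inequality. Beyond elementary analysis, the only result quoted is the factorization of a smooth wavelet filter.

**Keywords** density derivative, wavelet thresholding, minimax rate, Besov spaces, Sobolev spaces

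**MSC(2020)** 62G07, 42C40, 62G20

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$. Kerkyacharian and Picard [10] studied linear wavelet estimators of $f$ over Besov spaces, and Donoho et al. [6] showed what is gained by thresholding. Prakasa Rao [12] used wavelets to estimate derivatives. This paper concerns the theorem of Liu and Wang [11], which extends the bounds of [6] to $f^{(m)}$.

Fix an integer $m\ge0$, exponents $1\le p<\infty$ and $1\le r,q\le\infty$, and numbers $L,T>0$. Throughout, $\mathcal B$ is either $B^s_{r,q}(\mathbb R)$ with $s>1/r$, or $W^s_r(\mathbb R)$ with an integer $s\ge1$. Let $\mathcal F$ be the set of densities supported in $[-T,T]$ with $\|f^{(m)}\|_{\mathcal B}\le L$. The risk of an estimator $\hat g$ is
$$R(\hat g)=\sup_{f\in\mathcal F}E\|\hat g-f^{(m)}\|_p .$$
We take $n\ge3$ and write
$$\sigma=s+m,\quad s'=s-\Big(\frac1r-\frac1p\Big)_+,\quad \kappa=2\Big(\sigma-\frac1r\Big)+1,\quad \rho=\frac p{2\sigma+1},\quad \varepsilon=\frac{\ln n}n .$$
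Thus $s'>0$ and $\kappa\ge1$. The constants in $\lesssim$, $\gtrsim$ and $\sim$ do not depend on $n$, $f$ or the resolution level.

Let $\varphi\in C^t$ be a compactly supported orthonormal scaling function, where $t>\sigma$ is an integer, and let $\psi$ be its wavelet. Put $\eta_{jk}(x)=2^{j/2}\eta(2^jx-k)$, $P_jg=\sum_k\langle g,\varphi_{jk}\rangle\varphi_{jk}$ and $D=d/dx$. Denote the sample means of $\varphi_{jk}(X_i)$ and $\psi_{jk}(X_i)$ by $\hat s_{jk}$ and $\hat d_{jk}$. With $\delta(y,\lambda)=y\chi_{\{|y|>\lambda\}}$, set
$$f_n^{\rm lin}=\sum_k\hat s_{Jk}\varphi_{Jk},\qquad f_n^{\rm non}=\sum_k\hat s_{j_0k}\varphi_{j_0k}+\sum_{j=j_0}^{J-1}\sum_k\delta(\hat d_{jk},\lambda_j)\psi_{jk}.$$
The estimators of [11] apply Beylkin's operator [2] to these functions:
$$f^{\rm lin}_{n,m}=P_JD^mP_Jf_n^{\rm lin},\qquad f^{\rm non}_{n,m}=P_JD^mP_Jf_n^{\rm non}.$$

The theorem of Liu and Wang has three parts. First, for a suitable $J$,
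$$R(f^{\rm lin}_{n,m})\lesssim n^{-\frac{s'}{2(s'+m)+1}}\tag{1.1}$$
[11, Theorems 2.5 and 2.6]. Second, if $L$ is not too small, every estimator satisfies
$$R(\hat g)\gtrsim n^{-\frac s{2\sigma+1}}\qquad\text{and}\qquad R(\hat g)\gtrsim\varepsilon^{(s-\frac1r+\frac1p)/\kappa}\tag{1.2}$$
[11, Theorems 3.3, 3.5 and 4.3]. Third, for $r\le p$ and the levels and thresholds of [6],
$$R(f^{\rm non}_{n,m})\lesssim(\ln n)^\theta\,\varepsilon^{\frac{s'\alpha}{s'+m}},\qquad \alpha=\min\Big\{\frac\sigma{2\sigma+1},\frac{s'+m}\kappa\Big\},\tag{1.3}$$
where $\theta=0$ for $r<\rho$ and $\theta$ is an unspecified constant otherwise [11, Theorem 4.1].

The proof in [11] deduces the Besov upper bounds from the risk theorems of [6]. Those rest on moment and large deviation inequalities, and on splitting the coefficients into four classes. The lower bounds in [11] use Fano's lemma, the Varshamov–Gilbert lemma and a separate family of densities for each rate. The wavelet characterization of Besov spaces and embedding theorems are also needed.

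Later work treats multiplicative censoring [1], size-biased data [14] and densities on the torus [8]. In [8] the thresholding analysis uses separate tail, moment and maximal bounds, and gives the rates for all $r$ up to logarithmic factors.

We prove (1.1), (1.2) and (1.3) in Theorems 2.4, 3.1 and 4.2 without quoting any of these tools. Three steps account for the saving.

* The wavelet is a finite difference of a compactly supported function. This bounds the coefficients for Besov and Sobolev balls together, straight from the definitions.
* One truncated moment estimate controls every random term of both estimators.
* One family of densities, with $M$ blocks of $K$ cells, gives both lower bounds. They are the cases $K=16$ and $M=1$, and no packing has to be selected.

We obtain $\theta=0$ in (1.3), except that $\theta=1$ when $m=0$ and $r=\rho$. We leave out the Sobolev exponent $0$, for which (1.1) asserts no convergence. In [11] the support is only said to be compact. We fix an interval, as [6] does, and Remark 2.5 shows that its length is irrelevant when $p\ge\max\{r,2\}$.

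The individual devices have precedents. The pointwise inequality (4.2) is a variant of a lemma of Delyon and Juditsky [5], who also used thresholds of order $\sqrt{(j-j_0)/n}$. The exponential moment computation is the one behind Bernstein's inequality. Counting points in a ball instead of constructing a packing appears in Duchi and Wainwright [7], and our Cauchy–Schwarz step is a form of the $\chi^2$ bound of Chen, Guntuboyina and Zhang [3]. Priors with one spike per block are familiar in sparse estimation [9]. Our contribution is to combine these into a short and complete proof.

## 2 Linear estimations

This section proves (1.1). Its three lemmas will also serve for the nonlinear estimator.

Write $s=\nu+\beta$ with $\nu$ an integer and $0<\beta\le1$. Let $\Delta_hg=g(\cdot+h)-g$ and $\omega^2_r(g,y)=\sup_{|h|\le y}\|\Delta_h^2g\|_r$. We use the norms of [11]:
$$\|g\|_{W^k_r}=\|g\|_r+\|g^{(k)}\|_r,\qquad \|g\|_{B^s_{r,q}}=\|g\|_{W_r^\nu}+\big\|\big(2^{j\beta}\omega_r^2(g^{(\nu)},2^{-j})\big)_{j\in\mathbb Z}\big\|_{q}.$$

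The scaling function and the wavelet are given by finite sums
$$\varphi=\sum_ka_k\varphi_{1k},\qquad \psi=\sum_k(-1)^ka_{1-k}\varphi_{1k}.$$
We quote one fact [4, Corollary 5.5.4]: *if a compactly supported orthonormal scaling function is in $C^t$, then the Laurent polynomial $a(z)=\sum_ka_kz^k$ is divisible by $(1+z)^{t+1}$.*

The filter of $\psi$ is $-za(-1/z)$, so it is divisible by $(z-1)^{t+1}$. Here multiplication by $z$ corresponds to translation by $1/2$. Hence $\psi=\Delta_{-1/2}^{t+1}\Theta$, where $\Theta$ is a finite combination of the $\varphi_{1k}$. Moving the differences onto $g$ gives
$$\langle g,\psi_{jk}\rangle=\langle\Delta_h^{t+1}g,\Theta_{jk}\rangle,\qquad h=2^{-j-1}.\tag{2.1}$$

**Lemma 2.1.** *If $\eta$ is bounded and compactly supported, and $1\le v\le\infty$, then*
$$\Big\|\sum_kc_k\eta_{jk}\Big\|_v\lesssim2^{j(\frac12-\frac1v)}\|c\|_v,\qquad \big\|(\langle g,\eta_{jk}\rangle)_k\big\|_v\lesssim2^{-j(\frac12-\frac1v)}\|g\|_v .$$

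*Proof.* Rescale to $j=0$. Each point lies in boundedly many of the supports of the $\eta_{0k}$, so both bounds follow from Hölder's inequality. □

Applying the first bound to $\eta^{(l)}$, we get
$$\Big\|D^l\sum_kc_k\eta_{jk}\Big\|_p\lesssim2^{j(l+\frac12-\frac1p)}\|c\|_p\qquad(\eta\in\{\varphi,\psi\},\ 0\le l\le m).\tag{2.2}$$
The two bounds together show that the $P_j$ are uniformly bounded on $L_v$. If $g$ is bounded and compactly supported, then $P_jg\to g$ in $L_2$ with supports in a fixed interval, and hence in $L_1$. By density, every $g\in L_1$ satisfies
$$g-P_Jg=\sum_{j\ge J}\sum_k\langle g,\psi_{jk}\rangle\psi_{jk}\quad\text{in }L_1.\tag{2.3}$$

**Lemma 2.2.** *Let $f\in\mathcal F$, $d_{jk}=\langle f,\psi_{jk}\rangle$ and $j,J\ge0$. Then*

(i) $\|d_{j\cdot}\|_r\lesssim2^{-j(\sigma+\frac12-\frac1r)}$;

(ii) *$f$ has a continuous version, and $\|f\|_\infty\le H$ for a constant $H$ independent of $f$ and $T$;*

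(iii) *every finite combination $F$ of the $\varphi_{Jk}$ satisfies*
$$\|P_JD^mP_JF-f^{(m)}\|_p\lesssim\|D^m(F-P_Jf)\|_p+2^{-Js'}.$$

*Proof.* Let $l\in\{0,m\}$ and $h=2^{-j-1}$. We have $\|\Delta_hg\|_r\le2\|g\|_r$ and $\|\Delta_hg\|_r\le h\|g'\|_r$. Since $t+1\ge m+\nu+2$, for either choice of $\mathcal B$,
$$\|\Delta_h^{t+1}f^{(l)}\|_r\lesssim h^{m+\nu-l}\|\Delta_h^2f^{(m+\nu)}\|_r\lesssim h^{\sigma-l}.$$
By (2.1) and Lemma 2.1,
$$\big\|(\langle f^{(l)},\psi_{jk}\rangle)_k\big\|_r\lesssim2^{-j(\sigma-l+\frac12-\frac1r)}.\tag{2.4}$$
The case $l=0$ is (i).

By (i), level $j$ of the expansion of $f$ has supremum norm $\lesssim2^{-j(\sigma-1/r)}$. Also $\|P_0f\|_\infty\lesssim\|f\|_1=1$. This proves (ii) when $\sigma>1/r$. Otherwise $m=0$ and $\mathcal B=W^1_1$, so $f$ is absolutely continuous and $\|f\|_\infty\le\|f'\|_1\le L$.

The sequence in (2.4) has $O(2^j)$ nonzero entries, so passing to its $l_p$ norm costs a factor $\lesssim2^{j(1/p-1/r)_+}$. That norm is therefore $\lesssim2^{-j(s'+m-l+1/2-1/p)}$. Differentiating (2.3) in the sense of distributions and using (2.2), we find
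$$\|D^{m-l}(f^{(l)}-P_Jf^{(l)})\|_p\lesssim\sum_{j\ge J}2^{-js'}\lesssim2^{-Js'}.$$
Now (iii) follows from $P_JF=F$, the boundedness of $P_J$, and
$$P_JD^mF-f^{(m)}=P_JD^m(F-P_Jf)+P_JD^m(P_Jf-f)+(P_Jf^{(m)}-f^{(m)}).\qquad\square$$

The next lemma contains all the probability needed for the upper bounds.

**Lemma 2.3.** *Let $f\in\mathcal F$, $\eta\in\{\varphi,\psi\}$, $j\ge0$ and $\xi_k=\frac1n\sum_i\eta_{jk}(X_i)-\langle f,\eta_{jk}\rangle$. For each $C_1$ there is a constant $A$ such that, whenever $\tau\ge0$, $u\ge1$ and $u^22^j\le C_1n$,*
$$E\big\|(\xi_k\chi_{\{\sqrt n|\xi_k|\ge\tau\}})_k\big\|_p\lesssim2^{j/p}n^{-1/2}e^{(Au^2-u\tau)/p}.$$

*Proof.* Fix $k$. Put $W_i=n^{-1/2}\eta_{jk}(X_i)$ and $Z=\sqrt n\,\xi_k=\sum_i(W_i-EW_i)$. Then $\mu_k:=nEW_i^2\le H$ and $|2uW_i|\le2\sqrt{C_1}\|\eta\|_\infty$. On this bounded range $e^y\le1+y+Cy^2$, so
$$Ee^{\pm2uW_i}\le\exp(\pm2uEW_i+4Cu^2\mu_k/n).$$
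By independence, with $A=4CH$,
$$Ee^{\pm2uZ}\le e^{Au^2\mu_k/H}\le e^{Au^2}.\tag{2.5}$$
Since $|Z|^p\lesssim e^{u|Z|}$ and $\chi_{\{|Z|\ge\tau\}}\le e^{u|Z|-u\tau}$, we get $E|Z|^p\chi_{\{|Z|\ge\tau\}}\lesssim e^{Au^2-u\tau}$. All but $O(2^j)$ of the $\xi_k$ vanish almost surely. Sum over $k$ and apply Jensen's inequality. □

Taking $u=1$ and $\tau=0$, and using (2.2), gives
$$E\Big\|D^m\Big(\sum_k\hat s_{jk}\varphi_{jk}-P_jf\Big)\Big\|_p\lesssim2^{j(m+\frac12)}n^{-1/2}\qquad(2^j\lesssim n).\tag{2.6}$$

**Theorem 2.4.** *If $2^J\sim n^{\frac1{2(s'+m)+1}}$, then $R(f^{\rm lin}_{n,m})\lesssim n^{-\frac{s'}{2(s'+m)+1}}$.*

*Proof.* By Lemma 2.2(iii) and (2.6), the risk is $\lesssim2^{J(m+1/2)}n^{-1/2}+2^{-Js'}$. Both terms have the stated order. □

**Remark 2.5.** For $p\ge\max\{r,2\}$, all upper bounds in this paper are uniform in $T$. Indeed, when $r\le p$, the value of $T$ enters only in the sum over $k$ in Lemma 2.3. For $p\ge2$ we have
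$$|z|^p\chi_{\{|z|\ge\tau\}}\le|uz|^pe^{u|z|-u\tau}\lesssim e^{-u\tau}(\cosh 2uz-1).$$
By (2.5) and convexity, $E\cosh2uZ-1\le(\mu_k/H)e^{Au^2}$. Finally, $\sum_k\mu_k\le\|\sum_k\eta_{jk}^2\|_\infty\lesssim2^j$, whatever $T$ is.

In general some control of the support is needed. Without it, the minimax rate for $m=0$ and $p=2<r$ is strictly slower [13].

## 3 Optimality

We now prove both bounds in (1.2). Since $\mathcal F$ can be empty for small $L$, we assume that
$$\text{some }f_0\in\mathcal F\text{ satisfies }\|f_0^{(m)}\|_{\mathcal B}<L.\tag{3.1}$$
This holds for all sufficiently large $L$. The constructions in [11] also require such a base density.

**Theorem 3.1.** *Under (3.1), every estimator $\hat g$ satisfies*
$$R(\hat g)\gtrsim\max\Big\{n^{-\frac s{2\sigma+1}},\ \varepsilon^{(s-\frac1r+\frac1p)/\kappa}\Big\}.$$

*Proof.* We show that, for integers $K\ge16$, $M\ge1$ and $N=KM$,
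$$n\lesssim N^{2\sigma+1}K^{-2/r}\ln K\quad\Longrightarrow\quad R(\hat g)\gtrsim N^{-s}K^{\frac1r-\frac1p}.\tag{3.2}$$
The choice $K=16$, $M=\lceil n^{1/(2\sigma+1)}\rceil$ then gives the first bound. The choice $M=1$, $K=16\lceil\varepsilon^{-1/\kappa}\rceil$ gives the second, because then $\ln K\sim\ln n$.

By continuity, $f_0\ge c_0>0$ on some interval $[x_0,x_0+\ell]$. Fix a nonzero smooth function $b$ supported in $(0,\ell)$ with $\int b=0$. Divide the interval into $M$ blocks of $K$ cells, and put one bump in each block. That is, for $w\in\{0,\dots,K-1\}^M$ define
$$f_w=f_0+g_w,\qquad g_w(x)=cN^{-\sigma}K^{1/r}\sum_{i=0}^{M-1}b\big(N(x-x_0)-(Ki+w_i)\ell\big).$$
Here $c>0$ is a small constant independent of $n,K,M$. The bumps have disjoint supports, so
$$\|g_w^{(l)}\|_v=cN^{l-\sigma}K^{\frac1r-\frac1v}\|b^{(l)}\|_v\qquad(l\ge0,\ 1\le v\le\infty).\tag{3.3}$$

We first check that $f_w\in\mathcal F$. Since $K\le N$ and $\sigma\ge1/r$, (3.3) gives $\|g_w\|_\infty\lesssim c$, so $f_w$ is a density for small $c$. It also gives $\|g_w^{(l)}\|_r\lesssim c$ for $l\le\sigma$. Used with $l=m+\nu$ and $l=m+\nu+2$, it gives
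$$2^{j\beta}\omega_r^2(g_w^{(m+\nu)},2^{-j})\lesssim c\min\{(2^j/N)^\beta,(2^j/N)^{\beta-2}\}.$$
The right side sums over $j\in\mathbb Z$ to $O(c)$. Hence $\|g_w^{(m)}\|_{\mathcal B}\lesssim c$, and (3.1) shows that $f_w\in\mathcal F$ for small $c$.

Let $E_0$ denote expectation under $f_0$, and let $\Lambda_w=\prod_{i=1}^nf_w(X_i)/f_0(X_i)$. By (3.3) and the hypothesis of (3.2), $n\|g_w\|_2^2\lesssim c^2M\ln K$. So, for small $c$,
$$E_0\Lambda_w^2=\Big(1+\int_{x_0}^{x_0+\ell} \frac{g_w^2}{f_0}\Big)^n\le\exp\big(n\|g_w\|_2^2/c_0\big)\le K^{M/8}.$$

Put $\zeta=\frac12\|g_w^{(m)}\|_p\sim N^{-s}K^{1/r-1/p}$, which does not depend on $w$, and let $G_w=\{\|\hat g-f_w^{(m)}\|_p<\zeta\}$. If $w$ and $w'$ differ in at least $M/2$ coordinates, then $f_w-f_{w'}$ consists of at least $M$ disjoint signed bumps. In that case $\|f_w^{(m)}-f_{w'}^{(m)}\|_p\ge2\zeta$, and $G_w\cap G_{w'}=\emptyset$.

Consequently each sample lies in at most $2^MK^{M/2}\le K^{3M/4}$ of the events $G_w$. To see this, fix one such $w$, and describe any other by the set of coordinates where it differs and by its values there. The Cauchy–Schwarz inequality now yields
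$$\sum_w\Pr\nolimits_{f_w}(G_w)=E_0\sum_w\Lambda_w\chi_{G_w}\le\Big(\sum_wE_0\Lambda_w^2\Big)^{\frac12}\Big(E_0\sum_w\chi_{G_w}\Big)^{\frac12}\le K^{\frac{9M}{16}+\frac{3M}8}=K^{\frac{15M}{16}}.$$
The sum on the left has $K^M$ terms, so some $w$ satisfies $\Pr_{f_w}(G_w)\le K^{-M/16}\le2^{-1/4}$. Therefore $R(\hat g)\ge(1-2^{-1/4})\zeta$, which proves (3.2). □

Since $s'=s$ for $r\ge p$, Theorems 2.4 and 3.1 give the following.

**Corollary 3.2.** *Under (3.1), the estimator of Theorem 2.4 attains the minimax rate when $r\ge p$.*

## 4 Nonlinear estimations

In this section $r\le p$. Put
$$\gamma=m+\frac12-\frac rp\Big(\sigma+\frac12\Big)=m+\frac12\Big(1-\frac r\rho\Big).$$
We first bound the risk for general levels and thresholds.

**Lemma 4.1.** *Let $0\le j_0\le J$ and $2^J\lesssim1/\varepsilon$. There is a constant $C_0$ such that, if $\lambda_j\ge C_0\sqrt{(j-j_0+1)/n}$ for $j_0\le j<J$, then*
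$$R(f^{\rm non}_{n,m})\lesssim2^{j_0(m+\frac12)}n^{-1/2}+S+2^{-Js'},\qquad S=\sum_{j=j_0}^{J-1}\lambda_j^{1-r/p}2^{j\gamma}.\tag{4.1}$$

*Proof.* For real $d,\xi$ and $\lambda>0$,
$$|\delta(d+\xi,\lambda)-d|\le\min\{|d|,2\lambda\}+3|\xi|\chi_{\{|\xi|\ge\lambda/2\}}.\tag{4.2}$$
Indeed, the left side is always at most $\lambda+|\xi|$, so we need only bound it by $|d|$ when $|\xi|<\lambda/2$. If $|d+\xi|\le\lambda$, it equals $|d|$. Otherwise it equals $|\xi|$, and $|\xi|<\lambda/2<|d|$.

Apply (4.2) with $d=d_{jk}$ and $\xi=\hat d_{jk}-d_{jk}$. For the first term, use $\min\{|d|,2\lambda\}^p\le(2\lambda)^{p-r}|d|^r$. For the second, use Lemma 2.3 with $u^2=j-j_0+1\lesssim\ln n$ and $\tau=\sqrt n\lambda_j/2\ge C_0u/2$. With $C_0=2A+2p(m+1)$, this gives
$$E\big\|(\delta(\hat d_{jk},\lambda_j)-d_{jk})_k\big\|_p\lesssim\lambda_j^{1-r/p}\|d_{j\cdot}\|_r^{r/p}+2^{j/p}n^{-1/2}2^{-(m+1)(j-j_0)}.$$
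By (2.2) and Lemma 2.2(i), level $j$ contributes to $E\|D^m(f_n^{\rm non}-P_Jf)\|_p$ at most a constant times
$$\lambda_j^{1-r/p}2^{j\gamma}+2^{j_0(m+\frac12)}n^{-1/2}\,2^{-(j-j_0)/2}.$$
Sum over $j$, add (2.6) at level $j_0$, and apply Lemma 2.2(iii). □

Cross-multiplication shows that the number $\alpha$ in (1.3) equals $\sigma/(2\sigma+1)$ for $r\ge\rho$, and $(s'+m)/\kappa$ for $r\le\rho$.

**Theorem 4.2.** *Let $r\le p$, and suppose that*
$$2^J\sim\varepsilon^{-\frac\alpha{s'+m}},\qquad \varepsilon^{2\alpha-1}\lesssim2^{j_0}\lesssim n\varepsilon^{2\alpha},\qquad C_0\sqrt{\frac{j-j_0+1}n}\le\lambda_j\lesssim\sqrt\varepsilon\quad(j_0\le j<J).$$
*Then*
$$R(f^{\rm non}_{n,m})\lesssim(\ln n)^\theta\,\varepsilon^{\frac{s'\alpha}{s'+m}},$$
*where $\theta=1$ if $m=0$ and $r=\rho$, and $\theta=0$ in all other cases.*

These hypotheses include the tuning that [11] takes from [6]. There $\lambda_j$ is a large multiple of $\sqrt{j/n}$. Also $2^{j_0}\sim n^{1-2\alpha}$ for $r<\rho$, and $2^{j_0}\sim(n(\ln n)^{(p-r)/r})^{1-2\alpha}$ for $r\ge\rho$.

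*Proof.* If $j_0>J$, then $P_Jf_n^{\rm non}=f_n^{\rm lin}$. We may then replace $j_0$ by $J$, which preserves the upper bound on $2^{j_0}$ and makes $S=0$. So assume $j_0\le J$. Lemma 4.1 applies because $\alpha/(s'+m)\le1/\kappa\le1$.

The choice of $J$ gives
$$2^{Jm}\varepsilon^\alpha\sim2^{-Js'}\sim\varepsilon^{\frac{s'\alpha}{s'+m}}.$$
The first term of (4.1) is at most $2^{Jm}(2^{j_0}/n)^{1/2}\lesssim2^{Jm}\varepsilon^\alpha$. It remains to bound $S$.

If $r>\rho$, then $\gamma<m$ and $2^{j_0}\gtrsim\varepsilon^{-1/(2\sigma+1)}$. Hence
$$S\lesssim\varepsilon^{\frac12(1-\frac rp)}2^{Jm}2^{j_0(\gamma-m)}\lesssim2^{Jm}\varepsilon^{\frac12(1-\frac rp)-\frac{\gamma-m}{2\sigma+1}}=2^{Jm}\varepsilon^\alpha .$$

If $r\le\rho$, then $\gamma\ge m\ge0$ and $\varepsilon\sim2^{-J\kappa}$. Since $\gamma-\frac\kappa2(1-\frac rp)=-s'$,
$$S\lesssim2^{-Js'}\sum_{j=j_0}^{J-1}2^{-(J-j)\gamma}.\tag{4.3}$$
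The last sum is bounded when $\gamma>0$. When $\gamma=0$, which here means $m=0$ and $r=\rho$, it is at most $J\lesssim\ln n$. □

For $r\le\rho$ the exponent of $\varepsilon$ in Theorem 4.2 is $s'/\kappa$, as in Theorem 3.1.

**Corollary 4.3.** *Under (3.1), the estimator of Theorem 4.2 attains the minimax rate for $r\le\rho$ if $m\ge1$, and for $r<\rho$ if $m=0$.*

At $r=\rho$, Theorem 4.1 of [11] has an extra logarithmic factor, although the abstract of [11] states optimality there. Corollary 4.3 establishes that statement for every $m\ge1$. For $m=0$ and $r=\rho$ we claim optimality only up to a factor $\ln n$.

**Remark 4.4.** Lemma 4.1 also covers the range $\rho<r<p$ left open in [11]; compare [5, 8, 14]. For any $r<p$, take
$$2^{j_0}\sim n^{\frac1{2\sigma+1}},\qquad 2^J\sim\varepsilon^{-1/\kappa},\qquad \lambda_j=C_0\sqrt{(j-j_0+1)/n},$$
so that $j_0\le J$ for large $n$. The first term of (4.1) is then of order $n^{-s/(2\sigma+1)}$. If $\gamma\ge0$, (4.3) applies unchanged. If $\gamma<0$, then
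$$S\lesssim n^{-\frac12(1-\frac rp)}2^{j_0\gamma}\sum_{i\ge0}\sqrt{i+1}\,2^{i\gamma}\lesssim n^{-\frac s{2\sigma+1}}.$$
Thus $R(f^{\rm non}_{n,m})\lesssim n^{-s/(2\sigma+1)}+\varepsilon^{s'/\kappa}$ whenever $\gamma\ne0$, that is, whenever $r\ne(2m+1)\rho$. Under (3.1) this matches Theorem 3.1. At $r=(2m+1)\rho$ the upper and lower bounds differ by at most a factor $\ln n$.
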